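# Awareness Is Not Enough: How Far Leveling-Down Can Go with Multiple Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Organizations that deploy machine learning (ML) usually answer for several sensitive attributes at once. For one observed attribute, Yang, Chang, and Chen (2026) show that optimal fair classification never harms the disadvantaged group. We determine exactly how much of this guarantee survives when parity is required for each of $k$ observed attributes. If the attributes are independent, every group's selection rate can fall by an amount arbitrarily close to $1-(1-1/k)^{k-1}$, and some disadvantaged group always loses no more than that. This quantity is $0$ for one attribute, $1/2$ for two, and tends to $1-1/e$. The proof combines an exact formula for worst-case leveling down, valid in both the attribute-aware and attribute-blind regimes, with the recently proved sharp form of Feige's inequality. We also find the exact constants for balanced, pairwise independent, and arbitrarily dependent attributes. Finally, as the initial disparity vanishes, the worst-case loss over any number of independent attributes tends to exactly $1/2$.

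## 1. Introduction

Fairness constraints on ML classifiers are meant to help the groups that fare worst. In practice they sometimes produce *leveling down*, in which gaps close because outcomes deteriorate (Mittelstadt et al. 2023).

Yang, Chang, and Chen (2026), hereafter YCC, explain when this happens under Bayes-optimal classification with one binary sensitive attribute. In the *attribute-aware* regime, where the classifier sees the attribute, the disadvantaged group never loses. In the *attribute-blind* regime, both groups can lose, because some *masked* candidates resemble the other group and bear its penalty.

This contrast suggests that observing the sensitive attributes is a safeguard. However, parity is commonly checked separately for several attributes, such as sex, race, and age. *Does the aware guarantee extend to this case? If not, how much can every group lose? Must the loss be small when the original classifier is almost fair?*

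We measure leveling down by the *universal loss*, the smallest drop in the targeted selection rate over all groups. It is positive exactly when every group is worse off. **We obtain three main results**, each valid for Demographic Parity (DP), Equal Opportunity (EO), and Predictive Equality (PE).

**First**, in either regime and for every distribution of features and attributes, the worst-case universal loss under exact parity equals a *masking index*. For one hidden binary attribute, this is the larger of the two groups' shares of masked candidates.

**Second**, we compute the exact worst case in the aware regime (Table 1). YCC's guarantee is the case $k=1$ of the second row. Two independent, fully observed attributes already allow every group to lose almost 50 percentage points.

**Third**, a small initial disparity lowers the worst case only from $1-1/e$ to $1/2$. In one example, the unconstrained classifier accepts at least 99% of every group, while the optimal fair classifier accepts 49.5% of every group.

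**Table 1.** Supremum of the universal loss with $k\ge2$ observed attributes, where $r=\lfloor (k-1)/2\rfloor$.

| Attributes | Supremum | $k=2$ | $k=3$ | $k\to\infty$ |
|---|---|---|---|---|
| Independent fair coins | $\frac12\left(1-\binom{2r}{r}4^{-r}\right)$ | $0$ | $1/4$ | $1/2$ |
| Mutually independent | $1-(1-1/k)^{k-1}$ | $1/2$ | $5/9$ | $1-1/e$ |
| Pairwise independent | $1-1/k$ | $1/2$ | $2/3$ | $1$ |
| Arbitrary | $1$ | $1$ | $1$ | $1$ |

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 derives the formula for both regimes, and Section 5 treats the aware regime. All proofs are in the Appendix.

## 2. Related Work

We build on the theory of *Bayes-optimal fair classification* (Corbett-Davies et al. 2017, Menon and Williamson 2018). Yang, Cisse, and Koyejo (2020) and Yang, Huang, and Chang (2025) derive the optimal threshold rules for multiple attributes. Our Lemma 1 is a version of this known characterization.

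One line of work studies harms caused by fairness. Zietlow et al. (2022) and Maheshwari et al. (2023) document leveling down empirically, the latter for intersectional groups. Theoretical explanations include a mismatch between the constraint and group utilities (Ben-Porat et al. 2021) and reduced learning effort (R. Fu et al. 2022). Neither force is present here. YCC is the closest work. It gives the direction of the impact for one attribute, whereas we give the worst-case magnitude for any number.

Another line shows that attribute-by-attribute parity can conceal or create disparities between *intersections* of groups (Kearns et al. 2018; Yang, Cisse, and Koyejo 2020). Our results concern the very groups that the constraints name. We know of no earlier sharp bound on their simultaneous loss.

Finally, we use two results from outside fair ML. The first is a conjecture of Feige (2006), proved by W. Fu et al. (2026) and Nie and Wei (2026) using a theorem of Vlassis and Thomas (2026). It enters only through the upper bound of Theorem 2, and our Bernoulli attributes are its known extremal case. The second is Katona's (1964) intersection theorem, which we apply to sums of random signs as Dzindzalieta et al. (2012) do.

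## 3. Preliminaries

### 3.1. Classification

A *population* is a law $P$ of $(X,S,Y)$. Here $X$ is a feature vector, $Y\in\{0,1\}$ is the label, and $S=(S_1,\dots,S_k)$ lists finitely valued sensitive attributes. The input is $V=(X,S)$ in the aware regime and $V=X$ in the blind regime. A classifier $f$ outputs the favorable decision $\hat Y=1$ with probability $f(V)$.

Fix a cost $c\in(0,1)$ and let $\eta=P(Y=1\mid V)$. The cost-sensitive risk is

$$(1-c)P(\hat Y=0,Y=1)+cP(\hat Y=1,Y=0)=(1-c)P(Y=1)-U(f),$$

where $U(f)=E_P[(\eta-c)f]$. As in YCC, the unconstrained Bayes classifier is $f^*=\mathbf 1[\eta>c]$.

### 3.2. Fairness-Aware Classification

Let $y^\star$ be $\{0,1\}$ for DP, $\{1\}$ for EO, and $\{0\}$ for PE. The *reference law* $Q$ is the law of $(X,S)$ given $Y\in y^\star$. Independence of attributes always refers to $Q$.

A *group* $g=(j,v)$ is the event $\{S_j=v\}$, which we assume has positive $Q$-probability. Write $Q_g=Q(\cdot\mid S_j=v)$. The group's *notion-target rate* (NTR) is $\mathrm{Rate}_g(f)=E_{Q_g}f$. A group is *disadvantaged* if its NTR under $f^*$ is the lowest for its attribute.

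**Definition 1 (Disparity).** Let
$$\mathrm{DM}(f)=\max_{j,v,v'}\big[\mathrm{Rate}_{j,v}(f)-\mathrm{Rate}_{j,v'}(f)\big].$$
A classifier is *$\delta$-fair* if $\mathrm{DM}(f)\le\delta$. We write $f_\delta$ for any $\delta$-fair classifier of minimum risk.

**Definition 2 (Universal Loss).** The *loss* of group $g$ is $\mathrm{Rate}_g(f^*)-\mathrm{Rate}_g(f_\delta)$. The *universal loss* $\mathcal L$ is the minimum of these losses over all groups.

Our upper bounds hold for every choice of $f_\delta$. In our extremal constructions, $f_\delta$ is almost surely unique.

**Definition 3 (Correction).** A *correction* is a tuple of real functions $(\lambda_1,\dots,\lambda_k)$ with $E_Q\lambda_j(S_j)=0$ for each $j$. We set
$$\lambda=E_Q\Big[\sum_j\lambda_j(S_j)\,\Big|\,V\Big],\qquad \|\lambda\|=\sum_jE_Q[\lambda_j(S_j)_+].$$

In the aware regime, $\lambda=\sum_j\lambda_j(S_j)$. Since each $\lambda_j$ is centered, every classifier satisfies

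$$E_Q[\lambda f]=\sum_{j,v}Q(S_j=v)\lambda_j(v)\,\mathrm{Rate}_{j,v}(f)\le\|\lambda\|\,\mathrm{DM}(f).\tag{1}$$

**Lemma 1 (Bayes-optimal Fair Classifiers).** *For every $f_\delta$ there is a correction such that, $Q$-almost surely,*
$$-\mathbf 1[\lambda\le0]\ \le\ f^*-f_\delta\ \le\ \mathbf 1[\lambda>0].\tag{2}$$
*Moreover, if $\lambda_j(v)<0$, then $(j,v)$ has the lowest NTR under $f_\delta$ among the groups of attribute $j$.*

Thus fairness removes candidates only where $\lambda>0$ and adds them only where $\lambda\le0$.

## 4. Worst-Case Impacts in Both Regimes

We first prove a converse to Lemma 1, which supplies our examples.

**Lemma 2 (Realizing a Redistribution).** *Fix a regime, a notion, $c$, $\delta$, a law $Q$, and a correction. Let $a,b$ be $\{0,1\}$-valued classifiers such that*

1. *$b$ is $\delta$-fair and $E_Q[\lambda b]=\delta\|\lambda\|$;*
2. *$\lambda>0$ on $\{a>b\}$ and $\lambda<0$ on $\{a<b\}$.*

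*Then some population with reference law $Q$ has $f^*=a$ and has $b$ as its almost surely unique optimal $\delta$-fair classifier.*

When $\delta=0$, the equality in the first condition is automatic, by (1) applied to $\pm\lambda$.

**Definition 4 (Masking Index).** Let $M(Q)=\sup_\lambda\min_gQ_g(\lambda>0)$, where the supremum is over corrections.

The index is the largest share of every group that a single correction can penalize. It depends on the regime.

**Theorem 1 (Worst-Case Loss Equals Masking).** *Fix a regime, a notion, $c$, and $Q$. Every population with reference law $Q$ satisfies $\mathcal L\le M(Q)$ at every tolerance. At $\delta=0$, the supremum of $\mathcal L$ over these populations equals $M(Q)$.*

**Corollary 1 (One Hidden Attribute).** *For one binary attribute in the blind regime, let $\nu=dQ_1/dQ-dQ_0/dQ$, with densities taken on the feature space. Then*
$$M(Q)=\max\{Q_0(\nu>0),\ Q_1(\nu<0)\}.$$

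The function $\nu$ has the sign of YCC's fairness correction, so the two probabilities are the groups' shares of masked candidates. The mechanism that YCC identify therefore also determines the exact worst-case size of the harm.

## 5. Worst-Case Impacts in the Attribute-Aware Regime

From now on, all attributes are observed. Unless stated otherwise, each result holds for each of the three notions and each fixed $c\in(0,1)$. Put
$$h_1=0,\qquad h_k=1-(1-1/k)^{k-1}\quad(k\ge2).$$

### 5.1. Impact on Different Groups

**Theorem 2 (Sharp NTR Guarantee with $k$ Attributes).** *Suppose the attributes are mutually independent.*

*(a) For every population and tolerance, some disadvantaged group loses at most $h_k$. In particular, $\mathcal L\le h_k<1-1/e$.*

*(b) For every $\varepsilon>0$, there is a population with $k$ independent binary attributes in which exact parity makes every group lose at least $h_k-\varepsilon$.*

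For $k=1$, part (a) is the protection in Theorem 1 of YCC. Part (b) shows that no better extension to $k$ attributes exists.

**Remark 1.** The bound is stable under mild dependence. Suppose $Q(S=s)\ge\beta\prod_jQ(S_j=s_j)$ for all $s$. The product law has the same corrections as $Q$, and $Q_g(\lambda\le0)$ is at least $\beta$ times its value under that law. Hence $\mathcal L\le1-\beta/e$.

We next ask whether a positive tolerance removes the problem.

**Proposition 1 (Tolerance Offers Little Relief).** *Let $k\ge2$. The supremum of $\mathcal L$ over populations with $k$ mutually independent attributes equals $h_k$ if $\delta<k^{1-k}$. It is at least $h_k-(e-2)\delta$ if $\delta\le1/e$.*

With two attributes, the worst case thus remains $1/2$ at every tolerance below $1/2$. The joint distribution of the attributes matters much more.

**Theorem 3 (Dependence and Balance).** *Let $k\ge2$ and $r=\lfloor(k-1)/2\rfloor$. At $\delta=0$, the supremum of $\mathcal L$ is*

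*(a) $1$ over arbitrary attributes;*

*(b) $1-1/k$ over pairwise independent attributes;*

*(c) $\frac12\big(1-\binom{2r}{r}4^{-r}\big)$ over mutually independent, uniformly distributed binary attributes.*

*Each value is also an upper bound at every $\delta>0$.*

The protection that is uniform in $k$ therefore fails under pairwise independence. Balanced groups reduce the worst case, but three fair coins still let every group lose 25 points.

The populations in Theorem 2(b) start with a disparity of at least $1/e$. One might hope that a nearly fair starting point makes the loss small. Alternatively, one might fear that the full $1-1/e$ returns when a small disparity is repeated over many attributes. Neither happens.

**Theorem 4 (Nearly Fair Starting Points).** *Let $\ell(\gamma)$ be the supremum of $\mathcal L$ over all $k$, all $\delta$, and all populations with mutually independent attributes and $\mathrm{DM}(f^*)\le\gamma$. Then $\ell(\gamma)\ge1/2$ for every $\gamma>0$, already with $k=2$, and*
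$$\lim_{\gamma\downarrow0}\ell(\gamma)=\tfrac12 .$$

By contrast, with one observed binary attribute, exact parity moves neither group's NTR by more than the initial disparity.

We turn to group precision, $P(Y=1\mid\hat Y=1,S_j=v)$. With one attribute, a group that loses selections weakly gains precision (YCC, Theorem 2). This compensation also disappears.

**Proposition 2 (Losing Both Access and Precision).** *Under DP with $\delta=0$ and $k\ge2$, the population in Theorem 2(b) can be chosen so that every group's precision is well defined under both classifiers and strictly decreases.*

### 5.2. Redistribution Mechanism: The Role of the Other Attributes

Each attribute adds a centered term to a candidate's threshold. A candidate who is subsidized on one attribute can be penalized overall, so the other attributes mask her even though nothing is hidden.

To see the extreme case, let the $S_j$ be independent $\mathrm{Bern}(p)$ variables with $0<p<1/k$, and set
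$$N=\sum_jS_j,\qquad\lambda_j(S_j)=S_j-p,\qquad\lambda=N-kp.\tag{3}$$

*Penalized candidates.* A single advantaged attribute makes $\lambda>0$. This covers all of each advantaged group and a share $1-(1-p)^{k-1}$ of each disadvantaged group.

*Subsidized candidates.* Only those with $N=0$ face a lower threshold. If they are far from qualified, the subsidy admits none of them, and fairness operates through deletion alone.

The extremal populations from Lemma 2 place many candidates near the threshold. The phenomenon itself needs neither such near-ties nor exact optimization.

**Proposition 3 (Noiseless Labels and Approximate Learning).** *In model (3), let $Y=\mathbf 1[N\ge1]$ and $kp<c$. Under DP, every $\delta$-fair classifier whose risk is within $\varepsilon$ of that of $f_\delta$ selects at most a share*
$$\frac{kp\,\delta+\varepsilon}{c-kp}$$
*of the population. In particular, $\mathcal L=1-(1-p)^{k-1}$ at $\delta=0$.*

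Under the ordinary error rate ($c=1/2$), this loss approaches $1-e^{-1/2}\approx0.39$ as $k$ grows and $kp\uparrow1/2$.

## 6. Conclusion

We have determined how far the attribute-aware guarantee of YCC extends. With $k$ independent attributes, the best possible bound on the loss shared by all groups is $1-(1-1/k)^{k-1}$. Almost half of every group can lose its selection even when the initial disparity is arbitrarily small. These are worst-case results and do not predict the loss in a particular application. They show that access to sensitive attributes cannot replace a direct check of group outcomes. The exact constant at larger tolerances and the rate of convergence in Theorem 4 remain open.

## Appendix: Proofs

### A.1. Proof of Lemma 1

Let $C$ be the set of vectors $\mathrm{Rate}(f)$ over all classifiers. It is convex and symmetric about $(\frac12,\dots,\frac12)$, so this point lies in its relative interior. The function $u(x)=\sup\{U(f):\mathrm{Rate}(f)=x\}$ is finite and concave on $C$.

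Let $F$ be the polyhedron $\{x:x_{j,v}-x_{j,v'}\le\delta\ \text{for all }j,v,v'\}$. It contains $(\frac12,\dots,\frac12)$, and $x^*=\mathrm{Rate}(f_\delta)$ maximizes $u$ on $F\cap C$. When a polyhedron meets the relative interior of a concave function's domain, each constrained maximizer has a supergradient normal to the polyhedron (Rockafellar 1970, Theorem 27.4). Hence there is a vector $\theta$ such that

- $f_\delta$ maximizes $U(f)-\theta\cdot\mathrm{Rate}(f)$ over all classifiers;
- $x^*$ maximizes $\theta\cdot x$ over $F$.

Adding a constant to all coordinates of one attribute preserves $F$, so $\sum_v\theta_{j,v}=0$. Thus $\lambda_j(v)=\theta_{j,v}/Q(S_j=v)$ defines a correction. If $\theta_{j,v}<0$ and $x^*_{j,v}$ exceeded the minimum for attribute $j$, lowering it to that minimum would increase $\theta\cdot x$ within $F$. This proves the last claim.

Let $w=P(Y\in y^\star\mid V)/P(Y\in y^\star)$, which is positive $Q$-almost surely. By the identity in (1), $f_\delta$ maximizes $E_P[(\eta-c-w\lambda)f]$. Almost surely, it therefore equals $1$ where $\eta>c+w\lambda$ and $0$ where $\eta<c+w\lambda$. On $\{\lambda\le0\}$, $f^*=1$ forces $f_\delta=1$. On $\{\lambda>0\}$, $f^*=0$ forces $f_\delta=0$. This gives (2). ∎

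### A.2. Proof of Lemma 2

Take any bounded function $z(V)$ with
$$(2a-1)z>0,\qquad(2b-1)(z-\lambda)>0.\tag{4}$$
One choice is $z=\lambda/2$ on $\{a\ne b\}$ and $z=(2a-1)K$ on $\{a=b\}$, with $K>2\sup|\lambda|$.

Define $P(dx,ds,Y=y)$ to be proportional to $\pi_y\,Q(dx,ds)$, where
$$(\pi_1,\pi_0)=\begin{cases}(c+\kappa z,\ 1-c-\kappa z)&\text{for DP},\\(c,\ 1-c-\kappa z)&\text{for EO},\\(c+\kappa z,\ 1-c)&\text{for PE},\end{cases}$$
and $\kappa>0$ is small enough to keep both entries positive.

In each case $\sum_{y\in y^\star}\pi_y$ is constant, so the reference law is $Q$. Also, $(1-c)\pi_1-c\pi_0$ is a positive constant times $z$. Hence $\eta-c$ has the sign of $z$, which gives $f^*=a$, and $U(f)$ is a positive multiple of $E_Q[zf]$.

For any $\delta$-fair $f$, (1) and (4) give
$$E_Q[zf]\le E_Q[(z-\lambda)f]+\delta\|\lambda\|\le E_Q[(z-\lambda)b]+\delta\|\lambda\|=E_Q[zb].$$
The second inequality is strict unless $f=b$ almost surely. ∎

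Multiplying the above choice of $z$ by an extra independent feature, uniform on $[\frac12,1]$, preserves (4). The score $\eta$ then has a density, as YCC assume.

### A.3. Proofs of Theorem 1 and Corollary 1

By (2), group $g$ loses at most $Q_g(\lambda>0)$, so $\mathcal L\le M(Q)$. Conversely, given any correction, apply Lemma 2 with $\delta=0$, $a=\mathbf 1[\lambda>0]$, and $b=0$. The resulting population has $\mathcal L=\min_gQ_g(\lambda>0)$.

For one hidden binary attribute, the functions $\lambda$ are exactly the real multiples of $\nu$. The corollary follows from $Q_0(\nu>0)\le Q_1(\nu>0)$ and $Q_1(\nu<0)\le Q_0(\nu<0)$. ∎

### A.4. Proof of Theorem 2

We use the sharp Feige inequality (W. Fu et al. 2026, Theorem 1.1 with unit slack): *if $Z_1,\dots,Z_n$ are independent, nonnegative, and have means at most $1$, then*
$$\Pr\Big(\sum_iZ_i<\sum_iEZ_i+1\Big)\ge\Big(\frac n{n+1}\Big)^n.\tag{5}$$

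(a) Take the correction from Lemma 1, and put $m_i=-\min_v\lambda_i(v)\ge0$. If every $m_i$ is zero, then $\lambda=0$ and no group loses. Otherwise, choose $j$ maximizing $m_j$ and $v$ with $\lambda_j(v)=-m_j$. For $i\ne j$, the variables
$$Z_i=\frac{\lambda_i(S_i)+m_i}{m_j}$$
are nonnegative, with means $m_i/m_j\le1$. On the group $(j,v)$,
$$\frac{\lambda}{m_j}=\sum_{i\ne j}(Z_i-E_QZ_i)-1.\tag{6}$$

Conditioning on $S_j=v$ does not change the joint law of the $Z_i$. By (5) with $n=k-1$, we get $Q_{j,v}(\lambda>0)\le h_k$; for $k=1$ this is immediate from (6). So $(j,v)$ loses at most $h_k$.

Let $(j,v')$ be a disadvantaged group of the same attribute. It starts no higher than $(j,v)$ by definition, and ends no lower by Lemma 1. It therefore loses at most $h_k$ too.

(b) In model (3), $Q_{j,1}(\lambda>0)=1$ and $Q_{j,0}(\lambda>0)=1-(1-p)^{k-1}$. Let $p\uparrow1/k$ and apply Theorem 1. ∎

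### A.5. Proof of Theorem 3

By Theorem 1, it suffices to maximize $M(Q)$.

(a) Give $(S_1,S_2)$ mass $2\varepsilon$ at $(0,0)$, mass $\varepsilon$ at $(1,1)$, and mass $(1-3\varepsilon)/2$ at each other point. Let any further attributes be independent of these two. The correction $\lambda=S_1+S_2-(1-\varepsilon)$ is positive except at $(0,0)$. Hence $Q_g(\lambda>0)\ge1-4\varepsilon$ for every group.

(b) For a nonzero correction, define $j$, $v$, and $Z_i$ as in A.4. By pairwise independence, $\sum_{i\ne j}Z_i$ has the same mean $\mu\le k-1$ under $Q_{j,v}$ as under $Q$. Markov's inequality and (6) give
$$Q_{j,v}(\lambda>0)\le\frac{\mu}{\mu+1}\le1-\frac1k.$$

For sharpness, take $p<1/k$. Give $S$ mass $p^2$ at the all-ones vector, mass $p(1-p)$ at each unit vector, and the remaining mass $(1-p)(1+p-kp)$ at zero. The coordinates are pairwise independent $\mathrm{Bern}(p)$ variables. The correction $N-kp$ is positive on all of group $(j,1)$ and on a share $(k-1)p$ of group $(j,0)$. Let $p\uparrow1/k$.

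(c) After relabeling and scaling, a nonzero correction is $\sum_i\alpha_i\epsilon_i$, with independent uniform signs $\epsilon_i$ and $0\le\alpha_i\le\alpha_k=1$. On the group $\{\epsilon_k=-1\}$, it is positive exactly when $\sum_{i<k}\alpha_i\epsilon_i>1$. Averaging this inequality over two such sign vectors, possibly equal, shows that they share at least two $+1$ coordinates.

Katona's theorem concerns families of subsets of an $n$-set in which any two members share at least two elements. Such a family has at most $\sum_{i>r}\binom{2r}{i}$ members if $n=2r$, and at most twice that many if $n=2r+1$. Taking $n=k-1$ and dividing by $2^{k-1}$ gives the upper bound.

The correction $\epsilon_1+\dots+\epsilon_{2r+1}$ attains this value on each group $\{\epsilon_i=-1\}$ with $i\le2r+1$. It penalizes at least half of every other group. ∎

### A.6. Proof of Theorem 4

**Lower bound.** Use model (3) with $k=2$, and let $X$ be uniform on $[0,1]$ and independent of $S$. Set
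$$b=\mathbf 1[N=2]+\mathbf 1\Big[N=0,\ X\le\frac p{1-p}\Big],\qquad a=b+\mathbf 1[N=1].$$
Every group has NTR $p$ under $b$. Under $a$, groups $(j,1)$ and $(j,0)$ have NTRs $1$ and $2p$. Since $\lambda>0$ on $\{N=1\}$, Lemma 2 applies with $\delta=0$. It gives $\mathrm{DM}(f^*)=1-2p$ and $\mathcal L=p$. Let $p\uparrow1/2$. The example in the Introduction is $p=0.495$.

**Upper bound.** Suppose that, for some $t\in(0,\frac12]$, a sequence of instances has $\mathcal L\ge\frac12+t$ and $\mathrm{DM}(f^*)\le\gamma$, where $0<\gamma\le1$ and $\gamma\to0$. We suppress the sequence index and take all expectations under $Q$.

Put $\phi=f^*-f_\delta$, take the correction from Lemma 1, and write $\xi_j=\lambda_j(S_j)$. By (2), $\lambda\phi\ge0$ and $E[\lambda\phi]>0$. Rescale $\lambda$ so that $E[\lambda\phi]=1$.

We must have $\delta<\gamma$. Otherwise $f^*$ would be feasible, so $f_\delta$ would be an unconstrained optimum and $f_\delta\ge f^*$ almost surely. Applying (1) to both classifiers therefore gives
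$$|E[\phi\,u(S_j)]|\le\gamma\,E|u(S_j)|\quad\text{whenever }Eu(S_j)=0.\tag{7}$$

*Step 1: the $\xi_j$ are uniformly bounded below.* Let $T_j=\lambda-\xi_j$ and $m_j=-\min\xi_j$. A group on which $\xi_j=-m_j$ loses at least $\frac12+t$, so (2) and independence give
$$Q(T_j>m_j)\ge\tfrac12+t.$$
It follows that $E[\phi\mathbf 1[T_j>0]\mid S_j]\ge\frac12+t-Q(T_j\le0)\ge2t$. On $\{\xi_j>0,T_j>0\}$ we have $\phi\ge0$ and $\lambda\ge\xi_j$. Hence
$$1=E[\lambda\phi]\ge E\big[(\xi_j)_+\,\phi\,\mathbf 1[T_j>0]\big]\ge2t\,E(\xi_j)_+=t\,E|\xi_j|.\tag{8}$$
Also $E[\phi\mathbf 1[\lambda>2/t]]\le t/2$, so (2) yields
$$Q(0<\lambda\le2/t)\ge\frac{1+t}2.\tag{9}$$

By (8), $E(\xi_j)_-\le1/(2t)$, so $Q(\xi_j<-t^{-2})\le t/2$. Thus $Q(\lambda>m_j-t^{-2})\ge(1+t)/2$. This event must meet the one in (9), and so $m_j\le2/t+t^{-2}\le2t^{-2}$.

*Step 2: their total size is bounded.* Let $\rho(x)=\min(x^2,|x|)$. We claim that
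$$\sum_jE\rho(\xi_j)\le C_t,\tag{10}$$
where $C_t$ depends only on $t$. We use the elementary bounds
$$|1+ix-e^{ix}|\le2\rho(x),\qquad 1-\cos x+x-\sin x\ge\rho(x)/4\quad(x\ge-1).$$
The second follows from Taylor's theorem for $|x|\le1$, and from $\cos x+\sin x\le\sqrt2$ for $x\ge1$.

For $0\le\theta\le\theta_0=t^2/100$, put $d_j=1-Ee^{i\theta\xi_j}$ and $\rho_j=E\rho(\theta\xi_j)$. Since $E\xi_j=0$ and $\theta\xi_j\ge-1$,
$$\operatorname{Re}d_j+\operatorname{Im}d_j\ge\rho_j/4,\qquad|d_j|\le2\rho_j.$$
Moreover, $|d_j|\le\theta E|\xi_j|\le1/200$ by (8). Using $|\log(1-d_j)+d_j|\le|d_j|^2$ for the principal logarithm, we obtain
$$-(\operatorname{Re}+\operatorname{Im})\log(1-d_j)\ge\rho_j/8.$$

By (9), the product $\prod_j(1-d_j)=Ee^{i\theta\lambda}$ has real part at least
$$\frac{1+t}2\cos\frac{2\theta}t-\frac{1-t}2\ge\frac t2$$
throughout $[0,\theta_0]$. By continuity from $\theta=0$, the sum $\sum_j\log(1-d_j)$ is the principal logarithm of this product. Therefore $\sum_j\rho_j\le8(\log(2/t)+\pi/2)$. Taking $\theta=\theta_0$ and using $\rho(\theta_0x)\ge\theta_0^2\rho(x)$ proves (10).

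*Step 3: the small terms form a nondegenerate Gaussian.* Let $\tau=\sqrt\gamma$ and $I_j=\mathbf 1[|\xi_j|>\tau]$. Let $\mathcal G$ be the $\sigma$-field generated by all the $\xi_jI_j$. Define
$$B_j=E[\xi_j\mid\xi_jI_j],\qquad B=\sum_jB_j,\qquad W=\lambda-B,\qquad\sigma^2=EW^2.$$
Each $B_j$ is a centered function of $S_j$, and $E|B_j|\le2E[|\xi_j|I_j]\le2E\rho(\xi_j)/\tau$. By (7) and (10),
$$|E[\phi B]|\le2C_t\tau\to0,\qquad\sigma\ge E[\phi W]=1-o(1).\tag{11}$$

Given $\mathcal G$, the terms $\xi_j-B_j$ are independent, centered, and bounded by $2\tau$. Their total conditional variance is $\Sigma^2=\sum_jv_j(1-I_j)$, where $v_j=\operatorname{Var}(\xi_j\mid I_j=0)\le\tau^2$ (set $v_j=0$ if $I_j\equiv1$). We have $E\Sigma^2=\sigma^2$ and $\operatorname{Var}\Sigma^2\le\tau^2\sigma^2$, so $\Sigma/\sigma\to1$ in probability.

By the Berry–Esseen theorem, the conditional distribution function of $W/\Sigma$ is within $O(\tau/\Sigma)$ of the standard normal distribution function $\Phi$ wherever $\Sigma>0$. Consequently
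$$\Delta=\sup_y|Q(W\le\sigma y\mid\mathcal G)-\Phi(y)|$$
tends to zero in probability. Since $\Delta\le1$, also $E\Delta\to0$.

*Step 4: the loss is at most one half.* Put $Z=B/\sigma$ and $\omega=\sqrt{2/\pi}$. By (11) and (2),
$$\tfrac12+t\le E\phi=E[\phi(1-\omega Z)]+o(1)\le EH+o(1),$$
where
$$H=(1-\omega Z)_+\mathbf 1[\lambda>0]+(\omega Z-1)_+\mathbf 1[\lambda\le0].$$

Log-concavity of $\Phi$ gives $\Phi(z)\le\frac12e^{\omega z}$ for all $z$. Since $(1-u)e^u\le1$ and $(u-1)e^{-u}\le1$, and at most one term below is nonzero,
$$(1-\omega z)_+\Phi(z)+(\omega z-1)_+\Phi(-z)\le\tfrac12.$$

Fix $K=4/t$. Because $Q(\lambda\le0\mid\mathcal G)$ is within $\Delta$ of $\Phi(-Z)$, we have $E[H\mid\mathcal G]\le\frac12+(1+K)\Delta$ on $\{|Z|\le K\}$.

On $\{|Z|>K\}$, $H$ vanishes unless $|W|\ge|B|$, and so
$$H\le(1+|Z|)\frac{W^2}{B^2}\le\frac{2W^2}{K\sigma^2}.$$
Together these give $EH\le\frac12+2/K+o(1)=\frac12+\frac t2+o(1)$, a contradiction. ∎

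### A.7. Proofs of Propositions 1–3

Throughout, use model (3), with $X$ uniform on $[0,1]$ and independent of $S$. Let $a=\mathbf 1[N\ge1]=\mathbf 1[\lambda>0]$ and $N'\sim\mathrm{Bin}(k-1,p)$. Note that $\|\lambda\|=kp(1-p)$.

**Proposition 1.** For $2\le m\le k$ and $\delta\le\Pr(N'=m-1)$, set
$$b=\mathbf 1[N\ge m,\ X\le\alpha],\qquad\alpha=\frac{\delta}{\Pr(N'=m-1)}.$$
Then $\mathrm{Rate}_{j,0}(b)=\alpha\Pr(N'\ge m)$, and $\mathrm{Rate}_{j,1}(b)$ is larger by exactly $\delta$. Hence $E_Q[\lambda b]=\delta\|\lambda\|$, and Lemma 2 applies. Since $p<1/k$, the mode of $N'$ is $0$, so $\delta\le\Pr(N'=0)$. The groups $(j,0)$ therefore lose least, and
$$\mathcal L=1-(1-p)^{k-1}-\alpha\Pr(N'\ge m).$$

Let $p\uparrow1/k$. If $\delta<k^{1-k}$, take $m=k$. The last term then vanishes, and Theorem 2(a) gives the matching upper bound.

If $\delta\le1/e$, take $m=2$. Both $\Pr(N'=0)$ and $\Pr(N'=1)$ tend to $1-h_k>1/e$. The last term thus tends to $\delta\big(\frac1{1-h_k}-2\big)\le(e-2)\delta$. ∎

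**Proposition 2.** For $\alpha\in(0,1)$, set
$$b=\mathbf 1[N=1,\ X\le\alpha]+\mathbf 1\Big[N=0,\ X\le\alpha\,\frac{1-kp}{1-p}\Big].$$
Every group has NTR $\alpha(1-p)^{k-1}$ under $b$. The function $z=\lambda+\tau(2b-1)$ satisfies (4) when $0<\tau<\min(kp,1-kp)$. The DP construction in A.2 then has $f^*=a$ and $f_0=b$, and $\mathcal L\to h_k$ as $p\uparrow1/k$ and $\alpha\downarrow0$.

Here $\eta=c+\kappa z$, so a group's precision is $c$ plus $\kappa$ times the mean of $z$ among its selected members. For $(j,1)$, the mean of $N$ among selected members falls from $1+(k-1)p$ to $1$. For $(j,0)$, it falls from at least $1$ to less than $1$. Since $|z-(N-kp)|=\tau$, every precision strictly falls once $\tau$ is small enough. ∎

**Proposition 3.** Since $Y\le N$, inequality (1) shows that every $\delta$-fair $f$ satisfies
$$U(f)\le E[(N-c)f]=E[\lambda f]-(c-kp)Ef\le kp\,\delta-(c-kp)Ef.$$
The zero classifier is fair and has $U=0$, so near-optimality implies $U(f)\ge-\varepsilon$. Rearranging gives the bound. At $\delta=\varepsilon=0$ it forces $f_0=0$, while $f^*=a$. ∎

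## References

Ben-Porat O, Sandomirskiy F, Tennenholtz M (2021) Protecting the protected group: Circumventing harmful fairness. *AAAI*.

Corbett-Davies S, Pierson E, Feller A, Goel S, Huq A (2017) Algorithmic decision making and the cost of fairness. *KDD*.

Dzindzalieta D, Juškevičius T, Šileikis M (2012) Optimal probability inequalities for random walks related to problems in extremal combinatorics. *SIAM J. Discrete Math.* 26(2).

Feige U (2006) On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* 35(4).

Fu R, Aseri M, Singh PV, Srinivasan K (2022) "Un"fair machine learning algorithms. *Management Sci.* 68(6).

Fu W, Han Y, Wang G, Yan J, Zhang P, Zhou Z (2026) Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980.

Katona G (1964) Intersection theorems for systems of finite sets. *Acta Math. Acad. Sci. Hungar.* 15.

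Kearns M, Neel S, Roth A, Wu ZS (2018) Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. *ICML*.

Maheshwari G, Bellet A, Denis P, Keller M (2023) Fair without leveling down: A new intersectional fairness definition. arXiv:2305.12495.

Menon AK, Williamson RC (2018) The cost of fairness in binary classification. *Conference on Fairness, Accountability and Transparency*.

Mittelstadt B, Wachter S, Russell C (2023) The unfairness of fair machine learning: Levelling down and strict egalitarianism by default. arXiv:2302.02404.

Nie Z, Wei J (2026) On Feige's conjecture. arXiv:2607.24528.

Rockafellar RT (1970) *Convex Analysis*. Princeton University Press.

Vlassis N, Thomas PS (2026) An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415.

Yang F, Cisse M, Koyejo S (2020) Fairness with overlapping groups. arXiv:2006.13485.

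Yang Y, Chang X, Chen P (2026) Fairness may backfire: When leveling-down occurs in fair machine learning. arXiv:2603.06901.

Yang Y, Huang Y, Chang X (2025) Bayes-optimal fair classification with multiple sensitive features. arXiv:2505.00631.

Zietlow D, et al. (2022) Leveling down in computer vision: Pareto inefficiencies in fair deep classifiers. arXiv:2203.04913.
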